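# Super-activation of quantum memory: exact growth and the role of entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Feng and Ying showed that two memory cells which store no quantum information separately may store it jointly, and asked how the stored amount grows with the number of cells. We answer this question for every finite-dimensional cell. The largest noiseless subsystem of $t$ copies has dimension $(C+o(1))D^t t^{-r/2}$, where $C$, $D$ and $r$ are given explicitly by the peripheral dynamics of one cell. When $r\ge1$, allowing arbitrary encoders and time-independent decoders with a fixed error $\varepsilon$ multiplies this asymptotic dimension by exactly $1/(1-\varepsilon)$. We also extend the super-activation criterion from two cells to any number, and correct it: super-activation can occur although all stationary states are separable. It requires a resonance with one external eigenvalue, whereas stationary entanglement requires two. For two arbitrary cells, we find the largest Schmidt number of a stationary state.

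## 1. Introduction

A memory is usually read at a time that was not fixed when it was written. If the noise is a quantum operation $\mathcal E$ applied an unknown number of times, the natural places for information are the noiseless subsystems of $\mathcal E$. Together they form a hybrid memory cell [1, 2]. The list of their dimensions is the *shape* $\lambda(\mathcal E)$. Its largest entry $|\lambda(\mathcal E)|_\infty$ measures quantum storage, and its length $|\lambda(\mathcal E)|$ counts classical addresses.

Guan, Feng and Ying [3] discovered that both quantities can be super-activated. Their main theorem concerns two cells with $|\lambda|_\infty=1$. It asserts that joint quantum storage, the existence of an entangled stationary state, and a condition on *external* eigenvalues are equivalent. They gave one example of exponential growth of $|\lambda(\mathcal E^{\otimes t})|_\infty$ and left the general growth speed open.

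Jaques and Rahaman [4] described the peripheral eigenvectors of products of unital channels. Storage for a long time that is *known* to the decoder is now well understood [5–8]. In particular, Fawzi, Rahaman and Taheri [6] proved that its zero-error capacities are additive: $t$ cells store dimension $D^t$, where $D$ is the largest block size of the peripheral space. For an unknown time, this is only an upper bound. In the related problem of communication without a reference frame, collective unitary noise is known to cost logarithmically many qubits [9]. Our codes build on the eigenspace encodings used there.

In this paper, we treat unknown storage times for arbitrary finite-dimensional cells.

- We prove $|\lambda(\mathcal E^{\otimes t})|_\infty\sim CD^tt^{-r/2}$ with explicit $C$ and $r$ (Theorem 4), which settles the question of [3]. We also find the exact asymptotics of $|\lambda(\mathcal E^{\otimes t})|$ (Theorem 1).
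- For any number of cells with $|\lambda|_\infty=1$, we characterize super-activation and stationary entanglement (Theorem 2). The two conditions differ, and the equivalence stated in [3, Theorem 2] fails for some pairs of distinct cells. For two cells of any shapes, Theorem 3 gives the exact amount of stationary entanglement.
- For $r\ge1$, we find the exact asymptotic code dimension at any fixed error. For every cell, we show that a $K$-valued clock reading gives dimension $\Theta(D^t\min\{1,Kt^{-r/2}\})$ at fixed positive error (Theorem 5). This connects the settings of [3] and [6].

## 2. Quantum memory cells and their cycles

A *memory cell* is a completely positive trace-preserving map $\mathcal E$ on $B(\mathcal H)$, with $\dim\mathcal H<\infty$. Its fixed points have the form
$$fix(\mathcal E)=\bigoplus_{k=1}^n\big(B(\mathcal H_{A_k})\otimes\sigma_k\big)\oplus0,\tag{1}$$
where $\sigma_k$ is a full-rank state on a space $\mathcal H_{B_k}$ [2, 3]. The summands are the *sectors*. Sector $k$ has dimension $d_k=\dim\mathcal H_{A_k}$, and
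$$\lambda(\mathcal E)=(d_1,\dots,d_n),\qquad|\lambda(\mathcal E)|_\infty=\max_kd_k,\qquad|\lambda(\mathcal E)|=n.$$
States in $fix(\mathcal E)$ are *stationary*.

Let $\eta(\mathcal E)$ be the multiset of eigenvalues of modulus one. As in [3], the members contributed by the restrictions of $\mathcal E$ to the spaces $\mathcal H_{A_k}\otimes\mathcal H_{B_k}$ are *internal*, and the remaining members are *external*. The eigenvectors belonging to $\eta(\mathcal E)$ span the *peripheral space* $\mathcal X(\mathcal E)$.

Eigenvalues of modulus one have trivial Jordan blocks. By a theorem of Wolf and Pérez-García [10, Theorem 8], $\mathcal X(\mathcal E)$ is an orthogonal sum of blocks $B(\mathbb C^{d})\otimes\omega$ with full-rank states $\omega$. Moreover, $\mathcal E$ acts by permuting blocks of equal $d$ and conjugating their first factors by unitaries. We use this in the following known form (see also [11]).

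**Lemma 1.** *A cell $\mathcal E$ has a finite set $\mathcal C$ of cycles. Each $c\in\mathcal C$ has a period $p_c$, a dimension $D_c$, a unitary $U_c$ on $\mathbb C^{D_c}$, and full-rank states $\omega_{c,j}$ on spaces $\mathcal H_{c,j}$, $j\in\mathbb Z_{p_c}$. The subspaces $\mathbb C^{D_c}\otimes\mathcal H_{c,j}$ of $\mathcal H$ are mutually orthogonal, and*
$$\mathcal X(\mathcal E)=\bigoplus_{c,j}B(\mathbb C^{D_c})\otimes\omega_{c,j},\qquad\mathcal E(x\otimes\omega_{c,j})=U_cxU_c^\dagger\otimes\omega_{c,j+1}.$$

*Proof.* Consider a cycle of length $p$ of the permutation, and let $V_j$ be the unitary applied between blocks $j$ and $j+1$. Choose a unitary $U$ with $U^p=V_{p-1}\cdots V_0$. Change basis in block $j$ by $G_j=V_{j-1}\cdots V_0U^{-j}$. Then $G_p=G_0=I$ and $G_{j+1}^\dagger V_jG_j=U$. $\square$

Now take cells $\mathcal E_1,\dots,\mathcal E_t$ and a word $\mathbf c=(c_1,\dots,c_t)$, where $c_i$ is a cycle of $\mathcal E_i$. Put
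$$L=\operatorname{lcm}_ip_{c_i},\qquad V=\bigotimes_iU_{c_i},\qquad\omega_{\mathbf j}=\bigotimes_i\omega_{c_i,j_i}.$$
The shift $\mathbf j\mapsto\mathbf j+\mathbf 1$ on $\prod_i\mathbb Z_{p_{c_i}}$ has $\prod_ip_{c_i}/L$ orbits, each of length $L$.

**Lemma 2.** *The cycles of $\bigotimes_i\mathcal E_i$ are these orbits, with period $L$ and unitary $V$. There is exactly one sector for each word, each orbit and each eigenspace $Y$ of $V^L$. It has dimension $\dim Y$ and consists of the operators*
$$\Phi(x)=\frac1L\sum_{n=0}^{L-1}V^nxV^{-n}\otimes\omega_{\mathbf j+n\mathbf 1},\qquad x\in B(Y),\tag{2}$$
*where $\mathbf j$ represents the orbit. Every stationary state is a mixture of states of the form $\Phi(|\psi\rangle\langle\psi|)$.*

*Proof.* Each $\mathcal X(\mathcal E_i)$ has an invariant complement on which the spectral radius is less than one. Hence the peripheral space of the product is $\bigotimes_i\mathcal X(\mathcal E_i)$, as in [4, 6]. The product sends $x\otimes\omega_{\mathbf j}$ to $VxV^\dagger\otimes\omega_{\mathbf j+\mathbf 1}$.

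Thus $\sum_nx_n\otimes\omega_{\mathbf j+n\mathbf 1}$ is fixed exactly when $x_n=V^nx_0V^{-n}$ and $x_0$ commutes with $V^L$. The latter means $x_0\in\bigoplus_YB(Y)$. Changing basis by $V^n$ in the $n$th block turns $\Phi(x)$ into $x\otimes\frac1L\bigoplus_n\omega_{\mathbf j+n\mathbf 1}$, which has the form (1). $\square$

We record an eigenvalue $e^{2\pi i\theta}$ by its *phase* $\theta\in\mathbb T=\mathbb R/\mathbb Z$. Let $m_{c,L}(\theta)$ be the multiplicity of the phase $\theta$ in $U_c^L$, and let
$$\mu_{c,L}=m_{c,L}/D_c.$$
This is a finitely supported probability distribution on $\mathbb T$. The phase multiplicities of $V^L$ are given by the convolution $m_{c_1,L}*\cdots*m_{c_t,L}$.

For a finitely supported distribution $\mu$ on an abelian group, let $\Gamma(\mu)$ be the subgroup generated by the differences of its support points. Any finitely generated abelian group can be identified with $T\times\mathbb Z^r$, where $T$ is finite and $r$ is the *rank*. After fixing such an identification, we write $\bar\gamma$ for the $\mathbb Z^r$-component of $\gamma$.

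## 3. Growth of stored classical information

We begin with the number of addresses. For a cell $\mathcal E$, put
$$N=\sum_{c\in\mathcal C}p_c,\qquad L_*=\operatorname{lcm}_{c\in\mathcal C}p_c,\qquad\Gamma_*=\sum_{c\in\mathcal C}\Gamma(\mu_{c,L_*})\cong T_*\times\mathbb Z^R.$$
Let $A_c\subseteq\Gamma_*$ be the support of $\mu_{c,L_*}$, translated to contain $0$. Let $\Delta_c\subseteq\mathbb R^R$ be the convex hull of $\{\bar a:a\in A_c\}$, and form the Minkowski sum $\Delta=\sum_c(p_c/N)\Delta_c$. Its volume is positive because the sets $A_c$ generate $\Gamma_*$. For $R=0$ the volume is taken to be $1$.

**Theorem 1.** *For every memory cell $\mathcal E$, as $t\to\infty$,*
$$|\lambda(\mathcal E^{\otimes t})|\sim\frac{|T_*|\operatorname{vol}(\Delta)}{L_*}\,N^t\,t^R.$$

*Proof.* Draw $c_1,\dots,c_t$ independently with probabilities $p_c/N$, and let $Z$ be the number of distinct phases of $V^L$. By Lemma 2,
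$$|\lambda(\mathcal E^{\otimes t})|=N^t\,\mathbb E[Z/L].$$
Multiplication by $L_*/L$ maps these phases onto a translate of $\sum_iA_{c_i}$, with fibres of size at most $L_*$. So $Z=O(t^R)$ uniformly in the word.

Let $t_c$ count the occurrences of $c$. Almost surely $t_c/t\to p_c/N$, and $L=L_*$ eventually. By bounded convergence, it suffices to show that in this event
$$\Big|\sum_iA_{c_i}\Big|\sim|T_*|\operatorname{vol}(\Delta)\,t^R.\tag{3}$$
For each fixed $s\ge0$, the polytope $\sum_c(t_c-s)\Delta_c$ contains $(\operatorname{vol}\Delta+o(1))t^R$ lattice points. Taking $s=0$ gives the upper bound in (3).

For the lower bound we use a rounding argument of Khovanskii's type [12]. Suppose $\gamma\in\Gamma_*$ and $\bar\gamma\in\sum_c(t_c-s)\Delta_c$. Write
$$\bar\gamma=\sum_c\sum_{a\in A_c}y_{c,a}\bar a,\qquad y_{c,a}\ge0,\quad\sum_ay_{c,a}=t_c-s.$$
Then $\gamma-\sum_{c,a}\lfloor y_{c,a}\rfloor a$ lies in a finite subset of $\Gamma_*$ independent of $t$ and $s$. It therefore equals $\sum_{c,a}z_{c,a}a$ with integers $|z_{c,a}|\le B$, for a constant $B$.

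Take $s=2B\max_c|A_c|$. The integers $\lfloor y_{c,a}\rfloor+z_{c,a}+B$ are nonnegative, and their sum over $a$ is at most $t_c$. Since $0\in A_c$, we get $\gamma+B\sum_{c,a}a\in\sum_iA_{c_i}$. Counting these $\gamma$ proves (3). $\square$

A cell of shape $(1)$ has a single cycle, of dimension one. The formula then gives $p^{t-1}$, in agreement with [3, Corollary 1].

## 4. Super-activation with and without entanglement

We first locate the external eigenvalues. Choose an orthonormal eigenbasis $U_c|a\rangle=u_{c,a}|a\rangle$ for each cycle.

**Lemma 3.** *The multiset $\eta(\mathcal E)$ consists of the numbers $\zeta u_{c,a}/u_{c,b}$, one for each $(c,a,b,\zeta)$ with $\zeta^{p_c}=1$. If $|\lambda(\mathcal E)|_\infty=1$, the external members are those with $a\ne b$.*

*Proof.* The operators $\sum_j\zeta^{-j}|a\rangle\langle b|\otimes\omega_{c,j}$ form a basis of $\mathcal X(\mathcal E)$ and have the stated eigenvalues. If $|\lambda(\mathcal E)|_\infty=1$, Lemma 2 with $t=1$ shows that the sectors are supported on the spaces $|a\rangle\otimes\bigoplus_j\mathcal H_{c,j}$. The peripheral operators supported on such a space are spanned by the basis operators labelled $(c,a,a,\zeta)$. $\square$

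**Definition 1.** A *resonance* of $\mathcal E_1,\dots,\mathcal E_t$ is a choice of members $z_i\in\eta(\mathcal E_i)$ with $z_1\cdots z_t=1$. Its *weight* is the number of external members chosen.

**Theorem 2.** *Let $\mathcal E_1,\dots,\mathcal E_t$ be memory cells with $|\lambda(\mathcal E_i)|_\infty=1$ for every $i$.*

1. *$|\lambda(\bigotimes_i\mathcal E_i)|_\infty\ge2$ if and only if there is a resonance of weight at least one.*
2. *$\bigotimes_i\mathcal E_i$ has a stationary state that is not fully separable if and only if there is a resonance of weight at least two.*

*Proof.* Fix a word $\mathbf c$. Each eigenspace of $V^L$ is spanned by basis strings $|\mathbf a\rangle=|a_1\cdots a_t\rangle$. Two strings $\mathbf a,\mathbf b$ lie in the same eigenspace exactly when $\prod_iu_{c_i,a_i}/u_{c_i,b_i}$ is an $L$th root of unity. The $L$th roots of unity are precisely the products $\prod_i\zeta_i$ with $\zeta_i^{p_{c_i}}=1$.

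By Lemma 3, a resonance of weight $k$ therefore exists exactly when, for some word, one eigenspace contains two strings at Hamming distance $k$. Together with Lemma 2, this proves (1).

Suppose every resonance has weight at most one. Then the strings in any eigenspace $Y$ are pairwise at distance at most one, so they all agree outside a single position. Every vector of $Y$ is thus a product vector. Since $V$ and the states $\omega_{\mathbf j}$ are products, (2) shows that all stationary states are fully separable.

Conversely, suppose $Y$ contains strings $\mathbf a,\mathbf b$ at distance at least two. Then $|\psi\rangle=(|\mathbf a\rangle+|\mathbf b\rangle)/\sqrt2$ is entangled. Projecting each cell $i$ onto its block $(c_i,j_i)$ turns the stationary state $\Phi(|\psi\rangle\langle\psi|)$ into $\frac1L|\psi\rangle\langle\psi|\otimes\omega_{\mathbf j}$. Local projections preserve full separability, so that stationary state is not fully separable. $\square$

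For $t=2$, part (1) is the spectral criterion of [3, Theorem 2]. That theorem also asserts that a resonance of weight at least one yields an entangled stationary state. Its proof is written out only for weight two, and the assertion fails for weight one.

**Example 1.** On $\mathbb C^d$, $d\ge2$, let $\mathcal E$ be conjugation by $\operatorname{diag}(1,\zeta,\dots,\zeta^{d-1})$ with $\zeta=e^{2\pi i/d}$, and let
$$\mathcal F(\rho)=\sum_{j\in\mathbb Z_d}\langle j|\rho|j\rangle\,|j+1\rangle\langle j+1|.$$
Then $\lambda(\mathcal E)=(1,\dots,1)$ and $\lambda(\mathcal F)=(1)$. Here $L=d$ and $V^L=I$, so $\lambda(\mathcal E\otimes\mathcal F)=(d)$. But $\mathcal F$ measures its input, so every output of $\mathcal E\otimes\mathcal F$ is separable. The second cell acts as a classical clock for the first.

The conclusions of [3] for two copies of the same cell are unaffected, because an external eigenvalue and its conjugate form a resonance of weight two.

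**Example 2.** Testing pairs of cells does not suffice. Let $1,\theta_1,\dots,\theta_{t-1}$ be rationally independent and put $\theta_t=\theta_1+\dots+\theta_{t-1}$. Let $\mathcal E_k$ be conjugation by $\operatorname{diag}(1,e^{2\pi i\theta_k})$. The only weights of resonances are $0$ and $t$. So the $t$ cells together store a qubit, while no proper subfamily does.

For two cells we can measure the entanglement exactly, with no assumption on the shapes. The *Schmidt number* of a state is the least $s$ such that it is a mixture of pure states of Schmidt rank at most $s$ [13]. Let $\operatorname{Sch}(\mathcal E,\mathcal F)$ be its maximum over the stationary states of $\mathcal E\otimes\mathcal F$.

**Theorem 3.** *For any two memory cells,*
$$|\lambda(\mathcal E\otimes\mathcal F)|_\infty=\max_{c,c',\varphi}\sum_\theta m_{c,L}(\theta)\,m_{c',L}(\varphi-\theta),$$
$$\operatorname{Sch}(\mathcal E,\mathcal F)=\max_{c,c',\varphi}\sum_\theta\min\{m_{c,L}(\theta),\,m_{c',L}(\varphi-\theta)\}.$$
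*Here $c$ and $c'$ range over the cycles of $\mathcal E$ and $\mathcal F$, $\varphi\in\mathbb T$, and $L=\operatorname{lcm}(p_c,p_{c'})$. Moreover, local operations and classical communication convert some stationary state, with certainty, into a maximally entangled state of Schmidt rank $\operatorname{Sch}(\mathcal E,\mathcal F)$.*

*Proof.* The eigenspace of $V^L$ with phase $\varphi$ is $Y=\bigoplus_\theta Y_\theta\otimes Y'_{\varphi-\theta}$, where the factors are eigenspaces of $U_c^L$ and $U_{c'}^L$. This gives the first formula.

Every $\psi\in Y$ has Schmidt rank at most $s=\sum_\theta\min\{\dim Y_\theta,\dim Y'_{\varphi-\theta}\}$. By (2), the Schmidt number of $\Phi(|\psi\rangle\langle\psi|)$ is also at most $s$. Lemma 2 gives the upper bound in the second formula.

The summands of $Y$ are orthogonal on both sides, so $Y$ contains a maximally entangled vector $\psi$ of Schmidt rank $s$. Given $\Phi(|\psi\rangle\langle\psi|)$, the two parties measure their block labels and exchange the results. The pair of labels determines $n$ in (2), and undoing the product unitary $V^n$ recovers $\psi$. Such operations cannot increase the Schmidt number [13], so the bound is attained. $\square$

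If both cells have $|\lambda|_\infty=1$ and all their periods equal one, every multiplicity above is $0$ or $1$. In that case the two quantities in Theorem 3 coincide. In Example 1 they are $d$ and $1$.

## 5. Growth of stored quantum information

By Lemma 2,
$$|\lambda(\mathcal E^{\otimes t})|_\infty=\max_{\sum_ct_c=t}\ \prod_cD_c^{t_c}\ \Big\|\mathop{\ast}_{c}\mu_{c,L}^{*t_c}\Big\|_\infty,\qquad L=\operatorname{lcm}\{p_c:t_c>0\},\tag{4}$$
where $\|\cdot\|_\infty$ denotes the largest point mass. The difficulty is that cycles can be mixed. A single cell placed in a new cycle may change $L$, and with it every distribution in (4).

Let $\mu$ be a finitely supported distribution on an abelian group, with $\Gamma(\mu)\cong T\times\mathbb Z^{r(\mu)}$. Fix $x_0$ in its support, let $X$ have law $\mu$, and let $\Sigma$ be the covariance matrix of $\overline{X-x_0}$. It is positive definite. Define
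$$\kappa(\mu)=\frac1{|T|\sqrt{\det(2\pi\Sigma)}},$$
where an empty determinant equals $1$. This number does not depend on the choices made. For a distribution $\nu$ and a subgroup $\Gamma$, let
$$Q(\nu,\Gamma)=\max_x\nu(x+\Gamma).$$
Convolution with a distribution increases neither $\|\cdot\|_\infty$ nor $Q(\cdot,\Gamma)$.

The first part of the next lemma is the classical local limit theorem. The third part controls mixtures of cycles.

**Lemma 4.** *Let all distributions below be finitely supported on one abelian group.*

1. *There are points $y_n$ such that $\mu^{*n}$ is supported on $y_n+\Gamma(\mu)$ and, uniformly in $\gamma\in\Gamma(\mu)$,*
$$n^{r(\mu)/2}\mu^{*n}(y_n+\gamma)=\kappa(\mu)\exp\!\Big(-\frac{\bar\gamma^{\mathsf T}\Sigma^{-1}\bar\gamma}{2n}\Big)+o(1).$$
*If $\mu$ is symmetric and $\mu(0)>0$, one can take $y_n=0$.*
2. *For fixed $\nu$ and $x$,*
$$n^{r(\mu)/2}(\nu*\mu^{*n})(y_n+x)\to\kappa(\mu)\,\nu(x+\Gamma(\mu)).$$
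3. *Let $(\mu_c)_{c\in I}$ be a finite family with $r(\mu_c)\ge r$, and let $\Gamma_I=\sum_c\Gamma(\mu_c)$. If every $n_c\to\infty$ and $n=\sum_cn_c$, then*
$$\limsup\ n^{r/2}\Big\|\mathop{\ast}_{c\in I}\mu_c^{*n_c}\Big\|_\infty\le\max_{c:\,r(\mu_c)=r}\frac{\kappa(\mu_c)}{[\Gamma_I:\Gamma(\mu_c)]}.$$
*An infinite index contributes $0$, and an empty maximum is $0$.*

*Proof.* The proof is given in the Appendix. $\square$

Since $\Gamma(\mu_{c,L})=L\,\Gamma(\mu_{c,1})$, the rank $r_c=r(\mu_{c,L})$ does not depend on $L$. It is the rank of the multiplicative group generated by the ratios $u_{c,a}/u_{c,b}$. Put
$$D=\max_cD_c,\qquad r=\min\{r_c:D_c=D\}.$$
Call $c$ *leading* if $D_c=D$ and $r_c=r$. For a leading cycle $c$ and a set $S\subseteq\mathcal C\setminus\{c\}$, let $L=\operatorname{lcm}\{p_e:e\in S\cup\{c\}\}$ and
$$C(c,S)=\kappa(\mu_{c,L})\ Q\Big(\mathop{\ast}_{e\in S}\mu_{e,L},\ \Gamma(\mu_{c,L})\Big)\prod_{e\in S}\frac{D_e}D.\tag{5}$$
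The empty convolution is the point mass at $0$. Let $C>0$ be the largest of these finitely many numbers.

**Theorem 4.** *For every memory cell $\mathcal E$, as $t\to\infty$,*
$$|\lambda(\mathcal E^{\otimes t})|_\infty\sim C\,D^t\,t^{-r/2}.$$

*Proof.* Put $a_t=t^{r/2}D^{-t}|\lambda(\mathcal E^{\otimes t})|_\infty$.

*Lower bound.* Let $(c,S)$ attain $C$. In (4), use each cycle of $S$ once and use $c$ for the other $t-|S|$ cells. Apply Lemma 4(2) with $\nu=\mathop{\ast}_{e\in S}\mu_{e,L}$ and with $x$ in a coset of largest $\nu$-mass. This gives $\liminf a_t\ge C$.

*Upper bound.* Choose a maximizer $(t_c)$ in (4) for each $t$. Pass to a subsequence along which $a_t$ tends to its limit superior and each $t_c$ is either constant or tends to infinity. Let $I$ be the set of cycles with $t_c\to\infty$, and $J$ the set of those with constant positive $t_c$. We may then assume that $L$ is constant, and we write $\mu_c=\mu_{c,L}$ and $\Gamma_c=\Gamma(\mu_c)$.

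We claim that $D_c=D$ for all $c\in I$. Otherwise $u=\sum_{c:D_c<D}t_c$ tends to infinity. When $u\ge t/2$, we have $a_t\le t^{r/2}(1-1/D)^{t/2}$. When $u<t/2$, some cycle of dimension $D$ occurs at least $t/(2|\mathcal C|)$ times. Its rank is at least $r$, so the norm in (4) is $O(t^{-r/2})$ by Lemma 4(1), and $a_t=O((1-1/D)^u)$. Thus $a_t\to0$, contradicting the lower bound.

Put $\alpha_t=\mathop{\ast}_{c\in I}\mu_c^{*t_c}$ and $\beta=\mathop{\ast}_{e\in J}\mu_e^{*t_e}$. Since $\alpha_t$ is supported on one coset of $\Gamma_I$,
$$\|\alpha_t*\beta\|_\infty\le Q(\beta,\Gamma_I)\,\|\alpha_t\|_\infty.$$
Also $\sum_{c\in I}t_c=t-O(1)$. By Lemma 4(3) and the positivity of $\lim a_t$, there is a leading $c\in I$ with $[\Gamma_I:\Gamma_c]<\infty$ and
$$\lim a_t\le\kappa(\mu_c)\,\frac{Q(\beta,\Gamma_I)}{[\Gamma_I:\Gamma_c]}\prod_{e\in J}\Big(\frac{D_e}D\Big)^{t_e}.\tag{6}$$

Take $S=(I\cup J)\setminus\{c\}$ and $\nu=\mathop{\ast}_{e\in S}\mu_e$. This choice gives the same $L$ in (5). We have
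$$Q(\beta,\Gamma_I)\le Q\Big(\mathop{\ast}_{e\in J}\mu_e,\Gamma_I\Big)=Q(\nu,\Gamma_I)\le[\Gamma_I:\Gamma_c]\,Q(\nu,\Gamma_c).$$
The equality holds because each $\mu_e$ with $e\in I$ is supported on one coset of $\Gamma_I$. The last step splits a coset of $\Gamma_I$ into cosets of $\Gamma_c$.

Finally, the product in (6) is at most $\prod_{e\in S}D_e/D$, since the cycles in $I$ have dimension $D$. Hence $\limsup a_t\le C(c,S)\le C$. $\square$

For a cell with $|\lambda(\mathcal E)|_\infty=1$, Lemma 3 shows that an external eigenvalue exists exactly when $D\ge2$. So *every* cell that can be super-activated by copies of itself has exponential growth. Compared with the known-time dimension $D^t$ of [6], the loss is $\frac r2\log_2t-\log_2C+o(1)$ qubits.

**Example 3.** The cell of [3, Example 2] has two cycles of period one. The first has $U=\operatorname{diag}(1,e^{2\pi i\theta})$, and the second has dimension one.

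- If $\theta$ is irrational, then $r=1$ and $\Sigma=1/4$. The growth is $2^t\sqrt{2/(\pi t)}$.
- If $\theta$ has order $q\ge2$ in $\mathbb T$, then $r=0$. The growth is $2^t/q$.

In the second case, give the one-dimensional cycle period $q$ instead. Including it in $S$ makes $U^L=I$, and $C$ becomes $1/2$. Thus cycles of non-maximal dimension cannot be omitted from (5).

Stationary entanglement between two banks of cells suffers no polynomial loss.

**Corollary 1.** *For every memory cell, $\operatorname{Sch}(\mathcal E^{\otimes t},\mathcal E^{\otimes t})\sim D^t$.*

*Proof.* The cycles of $\mathcal E^{\otimes t}$ have dimension at most $D^t$, which gives the upper bound. For the lower bound, take a leading $c$ and let $\mu=\mu_{c,p_c}$. In Theorem 3, use the word $(c,\dots,c)$ on both sides and $\varphi=2y_t$. This gives the value
$$D^t\sum_{\gamma\in\Gamma(\mu)}\min\{\mu^{*t}(y_t+\gamma),\,\mu^{*t}(y_t-\gamma)\}.$$
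For fixed $B$, the region $|\bar\gamma|\le B\sqrt t$ has $O(t^{r/2})$ points. By Lemma 4(1), the two probabilities differ by $o(t^{-r/2})$ uniformly, and the limiting mass of this region tends to $1$ as $B\to\infty$. Hence the sum tends to $1$. $\square$

## 6. Storing quantum information with errors and a clock

We now allow arbitrary codes, imperfect recovery, and partial knowledge of the storage time. A channel $\mathcal T$ on $\mathbb C^M$ with Kraus operators $G_i$ has entanglement fidelity $F_e(\mathcal T)=M^{-2}\sum_i|\operatorname{tr}G_i|^2$. This quantity is linear in $\mathcal T$.

**Definition 2.** Let $M_\varepsilon(t,K)$ be the largest $M$ for which there are an encoding channel $\mathcal A$ on $\mathbb C^M$, decoding channels $\mathcal D_1,\dots,\mathcal D_K$, and a function $h:\mathbb N\to\{1,\dots,K\}$ with
$$F_e\big(\mathcal D_{h(n)}\circ(\mathcal E^{\otimes t})^n\circ\mathcal A\big)\ge1-\varepsilon\qquad\text{for all }n.$$

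Here $h(n)$ is the clock reading given to the decoder, and $K=1$ means that there is no clock.

**Theorem 5.** *Fix a memory cell $\mathcal E$ and $0<\varepsilon<1$.*

1. *If $r\ge1$, then $M_\varepsilon(t,1)\sim\dfrac C{1-\varepsilon}\,D^tt^{-r/2}$.*
2. *For every $r\ge0$, there are positive constants $b,B,t_0$, depending only on $\mathcal E$ and $\varepsilon$, such that for all $t\ge t_0$ and $K\ge1$,*
$$b\le\frac{M_\varepsilon(t,K)}{D^t\min\{1,Kt^{-r/2}\}}\le B.$$

*Proof.* Write $\mathcal N=\mathcal E^{\otimes t}$ and $\Lambda=|\lambda(\mathcal N)|_\infty$.

*Upper bounds.* We use the following estimate, which for the peripheral projection is the converse bound of [6, Theorem 2.3]. Suppose the range of a channel $\mathcal P$ lies in a space of the form (1) with all $d_k\le d$. Then, for any $\mathcal A$ and $\mathcal D$,
$$F_e(\mathcal D\circ\mathcal P\circ\mathcal A)\le d/M.\tag{7}$$
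Indeed, $\mathcal P$ is unchanged if we afterwards measure $k$, discard the second factor and prepare $\sigma_k$ again. So the composite has Kraus operators of rank at most $d$. Each satisfies $|\operatorname{tr}G_i|^2\le d\operatorname{tr}G_i^\dagger G_i$, and summing gives (7).

Given a code, the decoder $\frac1K\sum_k\mathcal D_k$ has fidelity at least $(1-\varepsilon)/K$ at every time. By linearity, the same holds for the Cesàro limit of the powers $\mathcal N^n$, whose range is $fix(\mathcal N)$.

Also, the powers $\mathcal N^n$ converge along some sequence $n\to\infty$ on which $h$ is constant. The range of the limit lies in $\mathcal X(\mathcal N)$, whose blocks have dimension at most $D^t$. Applying (7) to these two limits gives
$$M_\varepsilon(t,K)\le\frac{\min\{K\Lambda,D^t\}}{1-\varepsilon}.$$
With Theorem 4, this proves both upper bounds.

*Lower bound in (1).* Fix $0<\delta<\varepsilon/2$ and a positive integer $J$. Put
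$$m=\lfloor(1-\delta)\Lambda\rfloor,\qquad M=\Big\lfloor\frac{1-2\delta}{1-\varepsilon}\Lambda\Big\rfloor\ge m.$$
Since $r\ge1$, the coset used in the lower bound of Theorem 4 is infinite. Apply Lemma 4(2) at $J$ distinct points of it. For large $t$, this yields $J$ distinct sectors of dimension at least $m$.

Lay $J$ intervals of length $m$ end to end around $\mathbb Z_M$, and let $P_1,\dots,P_J$ be the corresponding coordinate projections on $\mathbb C^M$. Each coordinate is covered at most $q=\lceil Jm/M\rceil$ times. The operators $P_k/\sqrt q$ can therefore be completed to a measurement by one failure outcome.

The encoder performs this measurement. On outcome $k$ it stores the range of $P_k$ in the $k$th sector, and on failure it prepares a fixed stationary state. All its outputs are stationary. The decoder reads the sector and reverses the embedding. At every time,
$$F_e\ge\frac{Jm^2}{qM^2}\ge\frac mM\cdot\frac J{J+M/m}.$$
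Since $r\ge1$ forces $D\ge2$, we have $\Lambda\to\infty$, and so
$$m/M\to(1-\varepsilon)\frac{1-\delta}{1-2\delta}>1-\varepsilon.$$
For a sufficiently large fixed $J$, the fidelity thus exceeds $1-\varepsilon$ for all large $t$. Letting $\delta\to0$ proves (1).

*Lower bound in (2).* If $r=0$, use a largest sector and Theorem 4. Otherwise take a leading $c$, and put $p=p_c$, $\mu=\mu_{c,p}$ and $V=U_c^{\otimes t}$. Let $g_1,\dots,g_r\in\mathbb T$ be the basis of the factor $\mathbb Z^r$ of $\Gamma(\mu)$. Set
$$k=\lfloor K^{1/r}\rfloor,\qquad w=\min\Big\{\lfloor\sqrt t\rfloor,\ 1+\Big\lfloor\frac{k\sqrt\varepsilon}{2\pi r}\Big\rfloor\Big\}.$$
Let $Y$ be the sum of the eigenspaces of $V^p$ with phases $y_t+\sum_iv_ig_i$, for integers $0\le v_i<w$. Since $w\le\sqrt t$, Lemma 4(1) gives
$$\dim Y=\Omega(w^rD^tt^{-r/2})=\Omega\big(D^t\min\{1,Kt^{-r/2}\}\big),$$
uniformly in $K$ for large $t$.

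Encode $x\in B(Y)$ as $x\otimes\omega_{c,0}^{\otimes t}$. After $n=p\ell+j$ steps, with $0\le j<p$, the decoder reads $j$ from the block label and undoes $V^j$. It remains to undo $V^{p\ell}$ on $Y$.

Let the clock report, for each $i$, which of $k$ equal arcs of $\mathbb T$ contains $\ell g_i$. This takes $k^r\le K$ values. The decoder corrects the phases using the endpoints of these arcs in place of the $\ell g_i$. Up to a global phase, what remains is a unitary on $Y$ whose eigenvalues have arguments of absolute value at most $2\pi r(w-1)/k\le\sqrt\varepsilon$. Its fidelity is at least $\cos^2\sqrt\varepsilon\ge1-\varepsilon$. $\square$

In particular, $\frac r2\log_2t+O(1)$ bits of timing information are necessary and sufficient to store dimension of order $D^t$ at fixed positive error.

## 7. Conclusion

We determined the growth of the classical and quantum parts of every finite-dimensional memory cell, including the leading constants. The exponential rate of quantum storage equals the known-time capacity. The polynomial loss is set by the rank of a group of eigenvalue ratios, and this rank also measures the timing information needed to remove the loss. We further showed that super-activation and stationary entanglement are different phenomena, distinguished by the weight of a resonance.

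Two constants remain undetermined. For $r=0$ and positive error, the proof of Theorem 5 places $M_\varepsilon(t,1)/D^t$ asymptotically between $C$ and $C/(1-\varepsilon)$. For a decoder with a clock, it gives the code dimension only up to constant factors.

## References

1. G. Kuperberg. The capacity of hybrid quantum memory. *IEEE Trans. Inf. Theory* 49:1465–1473, 2003.
2. R. Blume-Kohout, H. K. Ng, D. Poulin and L. Viola. Information-preserving structures: A general framework for quantum zero-error information. *Phys. Rev. A* 82:062306, 2010.
3. J. Guan, Y. Feng and M. Ying. Super-activating quantum memory with entanglement. *Quantum Inf. Comput.* 18:1115–1124, 2018.
4. S. Jaques and M. Rahaman. Spectral properties of tensor products of channels. *J. Math. Anal. Appl.* 465:1134–1158, 2018.
5. S. Singh, M. Rahaman and N. Datta. Zero-error communication under discrete-time Markovian dynamics. arXiv:2402.18703.
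6. O. Fawzi, M. Rahaman and M. Taheri. Capacities of quantum Markovian noise for large times. arXiv:2408.00116.
7. S. Singh and N. Datta. Information storage and transmission under Markovian noise. arXiv:2504.10436.
8. R. Salzmann and S. Singh. Transmitting algebras through quantum channels. arXiv:2609.40054.
9. S. D. Bartlett, T. Rudolph and R. W. Spekkens. Reference frames, superselection rules, and quantum information. *Rev. Mod. Phys.* 79:555–609, 2007.
10. M. M. Wolf and D. Pérez-García. The inverse eigenvalue problem for quantum channels. arXiv:1005.4545.
11. D. Amato, P. Facchi and A. Konderak. Asymptotics of quantum channels. arXiv:2210.17513.
12. A. G. Khovanskii. Newton polyhedron, Hilbert polynomial, and sums of finite sets. *Funct. Anal. Appl.* 26:276–281, 1992.
13. B. M. Terhal and P. Horodecki. Schmidt number for density matrices. *Phys. Rev. A* 61:040301, 2000.

## Appendix: Proof of Lemma 4

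*Part (1).* We recall the standard Fourier argument in order to keep track of the finite factor $T$. Translate so that $x_0=0$. Write $r=r(\mu)$ and let $m$ be the mean of $\bar X$. The dual of $\Gamma(\mu)$ is $\widehat T\times[-\pi,\pi)^r$, with Haar probability measure $d\xi/(|T|(2\pi)^r)$ on each component. Fourier inversion gives
$$\mu^{*n}(x)=\int\hat\mu(\chi)^n\chi(-x)\,d\chi.$$
If $|\hat\mu(\chi)|=1$, then $\chi$ is constant on the support of $\mu$, and hence trivial. So the complement of any neighbourhood of the trivial character contributes an exponentially small amount. This already proves the claim for $r=0$.

In a small neighbourhood of the trivial character,
$$\hat\mu(\xi)=\exp\big(im\cdot\xi-\tfrac12\xi^{\mathsf T}\Sigma\xi+O(|\xi|^3)\big),\qquad|\hat\mu(\xi)|\le e^{-\xi^{\mathsf T}\Sigma\xi/4}.$$
Substituting $\xi=v/\sqrt n$ and using dominated convergence, we obtain, uniformly in $x\in\Gamma(\mu)$,
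$$n^{r/2}\mu^{*n}(x)=\frac1{|T|(2\pi)^r}\int_{\mathbb R^r}e^{-iv\cdot(\bar x-nm)/\sqrt n}\,e^{-v^{\mathsf T}\Sigma v/2}\,dv+o(1).$$
The main term equals $\kappa(\mu)\exp\big(-(\bar x-nm)^{\mathsf T}\Sigma^{-1}(\bar x-nm)/2n\big)$. Choose $y_n\in\Gamma(\mu)$ with $\bar y_n-nm$ bounded. Replacing $nm$ by $\bar y_n$ changes this term by $O(n^{-1/2})$, uniformly. In the symmetric case we may take $x_0=0$ without translating, and then $m=0$.

*Part (2).* We have $(\nu*\mu^{*n})(y_n+x)=\sum_z\nu(z)\,\mu^{*n}(y_n+x-z)$. Only the finitely many support points $z\in x+\Gamma(\mu)$ contribute. Apply part (1) to each of them.

*Part (3).* Translate each $\mu_c$ so that its support contains $0$, and write $\Gamma_c=\Gamma(\mu_c)$. All the distributions now live on $\Gamma_I$.

Let $\tau_c$ be the law of the difference of two independent samples from $\mu_c$. It is symmetric, with
$$\tau_c(0)>0,\qquad\hat\tau_c=|\hat\mu_c|^2,\qquad\Gamma(\tau_c)=\Gamma_c,\qquad\kappa(\tau_c)=2^{-r(\mu_c)/2}\kappa(\mu_c).$$
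Put $\tau=\mathop{\ast}_{c\in I}\tau_c$.

Fix a positive integer $s$. Eventually every $n_c>2s$. Let $n'=n-2s|I|$ and $k=\lfloor n'/2\rfloor$. Fourier inversion on $\Gamma_I$ and the weighted arithmetic–geometric mean inequality give
$$\begin{aligned}\Big\|\mathop{\ast}_c\mu_c^{*n_c}\Big\|_\infty&\le\int\hat\tau^{\,s}\prod_c|\hat\mu_c|^{n_c-2s}\,d\chi\\&\le\sum_c\frac{n_c-2s}{n'}\int\hat\tau^{\,s}\,|\hat\mu_c|^{n'}\,d\chi\\&\le\max_c\int\hat\tau^{\,s}\,\hat\tau_c^{\,k}\,d\chi=\max_c\,(\tau^{*s}*\tau_c^{*k})(0).\end{aligned}$$
By part (2), with $y_k=0$,
$$(\tau^{*s}*\tau_c^{*k})(0)=\big(\kappa(\mu_c)\,\tau^{*s}(\Gamma_c)+o(1)\big)(2k)^{-r(\mu_c)/2}.$$
Since $2k\sim n$, the limit superior in part (3) is at most
$$\max_{c:\,r(\mu_c)=r}\kappa(\mu_c)\,\tau^{*s}(\Gamma_c).$$

It remains to let $s\to\infty$. The image of $\tau$ in $\Gamma_I/\Gamma_c$ is symmetric, and its support contains $0$ and generates this quotient. Apply part (1) to that image. Its return probability $\tau^{*s}(\Gamma_c)$ tends to $1/[\Gamma_I:\Gamma_c]$ if the quotient is finite, and to $0$ otherwise. This proves the stated bound. $\square$
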